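# Identification for Quantized Colored Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the deterministic identification capacity of the peak-constrained Gaussian channel with inter-symbol interference (ISI) and colored noise when each received sample is quantized. The quantizer has a bounded number of thresholds, one of them at zero. The noise is stationary with bounded power, and the eigenvalues $\lambda_i$ of its correlation matrix are $O(n^{1-\gamma})$, where $n$ is the codeword length and $\gamma>0$. The ISI has at most $n^\kappa$ taps, $\kappa<1$, and a frequency response bounded away from zero. Under these conditions the largest codebook has $(n/w_n)^{n/2+o(n)}$ words, where $w_n$ is the positive number that equals the average of $\lambda_i/(\lambda_i+w_n)$. Thus noise power does not affect the capacity in the scale $2^{(n\log n)R}$, while noise color can raise it from $1/2$ to any value below $1$, even with one bit per sample. If the covariance spectrum lies in $[n^{-\mu},n^{\mu/2}]$ with $\mu<1/2$, the possible capacities are exactly $[1/2,\,1/2+\mu/4]$. The converse combines a Fisher information inequality for quantized Gaussian vectors with the spread lemma from the theory of sunflowers.

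## I. Introduction

An identification receiver [1] selects one message and tests whether it was sent. With a deterministic encoder and a continuous input alphabet, the number of messages typically grows as $2^{(n\log n)R}$ [2]. For white Gaussian noise, the layered codes of [3], [4] showed that the capacity in this scale is $1/2$. Huffmann and Boche [5] obtained the same value for a class of additive Gaussian channels with memory. The value is again $1/2$ for memoryless channels with finite output whose output distributions form a smooth curve [6], [7]. This last result covers white noise followed by a quantizer.

Salariseddigh and Deppe [8] introduced a model in which the noise color becomes stronger with the codeword length. Its covariance spectrum lies in $[n^{-\mu},n^{\mu/2}]$, and the channel has $n^\kappa$ ISI taps. For $\kappa+\mu<1/2$ they placed the capacity between $(1-2\kappa-2\mu)/4$ and $1+\kappa+\mu/2$. Their Mahalanobis decoder whitens the noise, which requires the real-valued samples. A receiver with a coarse analog-to-digital converter cannot do this. Correlated Gaussian noise ahead of a quantizer has been studied through lower bounds on Shannon capacity [9] and Fisher information [10], and in channel estimation [11]. We know of no study of its effect on identification.

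This paper asks what noise color is worth for identification after quantization. We answer with a capacity formula for stationary noise of bounded power with no dominant eigenvalue, and ISI of sublinear length with no spectral null. The covariance matrix may be singular. The capacity can exceed the value $1/2$ of the results above, although the output carries only a bounded number of bits per sample. Our code adds pilots and noise cancellation to the layered linear tests of [3], [4], [7]. Our converse uses the spread lemma [12], [13] to count the inputs at which the output distribution is unusually sensitive.

### A. Notations

Logarithms are binary and $[\![N]\!]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, and the total variation distance $\sup_E|P(E)-P'(E)|$. We write $\preceq$ for the positive semidefinite order, $\Phi$ for the standard normal distribution function, and $\mathsf H$ for entropy. The letter $C$ denotes a constant independent of $n$, which may change from line to line. Throughout, $n$ is sufficiently large.

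### B. Organization

Section II gives the model. Section III states and proves the capacity theorem. Section IV evaluates it for several spectra, and Section V concludes. Three lemmas are proved in the appendices.

## II. System Model and Coding Preliminaries

### A. Quantized Colored Gaussian Channel

Let $\mathbf h=(h_k)_{k=0}^{K-1}$ be a real impulse response with frequency response $H(\omega)$. We always assume $K\le n^\kappa$ for a fixed $\kappa<1$, and we put
$$N=n+K-1,\qquad \ell=\log N .$$
The noise is $\sigma\mathbf Z$, where $\sigma>0$ and $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf R)$. It is stationary: $\mathbf R=[\rho_{st}]$ is an $N\times N$ positive semidefinite Toeplitz matrix with unit diagonal. The eigenvalues of $\mathbf R$ are $\lambda_1\ge\dots\ge\lambda_N\ge0$, and the noise covariance is $\boldsymbol\Sigma=\sigma^2\mathbf R$.

The quantizer has a threshold set $\Theta\subset\mathbb R$ with $0\in\Theta$ and $|\Theta|\le L$, where $L$ is fixed. It returns $\mathsf Q(y)=|\{\theta\in\Theta:\theta\le y\}|$. The choice $\Theta=\{0\}$ is the one-bit receiver. On input $\mathbf c\in\mathbb R^n$, extended by zeros, the channel $\mathcal G_{\mathsf Q}$ outputs
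$$Y_t=\mathsf Q\Big(\sum_{k=0}^{K-1}h_kc_{t-k}+\sigma Z_t\Big),\qquad t\in[\![N]\!].\tag{1}$$
The parameters $\mathbf h,\sigma,\mathbf R,\Theta$ are known to both parties and may depend on $n$.

### B. Identification Coding

**Definition 1 (Code).** An $(n,M,e_1,e_2)$ code consists of codewords $\mathbf c_1,\dots,\mathbf c_M$ with $\|\mathbf c_i\|_\infty\le P_{\max}$, and decoding sets $\mathbb D_1,\dots,\mathbb D_M$, such that
$$\Pr(\mathbf Y\notin\mathbb D_i\mid\mathbf c_i)\le e_1,\qquad \Pr(\mathbf Y\in\mathbb D_j\mid\mathbf c_i)\le e_2\quad(j\ne i).$$
These are the type I and type II errors. The largest possible $M$ is denoted by $M^*(n,e_1,e_2)$.

**Definition 2 (Capacity).** The capacity $\mathbb C_{\rm I}(\mathcal G_{\mathsf Q})$ is the supremum of the $R\ge0$ such that, for all $e_1,e_2>0$, we have $M^*(n,e_1,e_2)\ge2^{(n\log n)R}$ for all large $n$.

## III. Identification Capacity of the Quantized Colored Gaussian Channel with ISI

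### A. Main Results

The achievability proof uses three conditions, with constants independent of $n$.

- **C1 (Frequency Response):** $\inf_\omega|H(\omega)|\ge H_{\min}>0$.
- **C2 (Noise Power):** $\sigma\le\sigma_0<\infty$.
- **C3 (No Dominant Eigenvalue):** $\lambda_1=O(n^{1-\gamma})$ for some $\gamma>0$.

Let $w=w_n$ be the positive solution of
$$w=\frac1N\sum_{i=1}^N\frac{\lambda_i}{\lambda_i+w}.\tag{2}$$
It exists and is unique because the right side is positive, continuous and decreasing in $w$. The eigenvalues have mean one, so the right side lies between $1/(\lambda_1+w)$ and $1/(1+w)$. Hence
$$\frac1{2N}\le\frac1{2\lambda_1}\le w\le\frac23 .\tag{3}$$

**Theorem 1.** *Fix $e_1,e_2>0$ with $e_1+e_2<1$. Every channel of Section II satisfies*
$$\log M^*(n,e_1,e_2)\le\frac n2\log\frac n{w_n}+O(n\log\log n),\tag{4}$$
*even without the peak constraint. Under C1–C3,*
$$\log M^*(n,e_1,e_2)\ge\frac n2\log\frac n{w_n}-O\big(n\sqrt{\log n}\big),\tag{5}$$
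*and consequently*
$$\mathbb C_{\rm I}(\mathcal G_{\mathsf Q})=\frac12+\frac12\liminf_{n\to\infty}\frac{\log(1/w_n)}{\log n}.\tag{6}$$

*Proof.* Subsection III-B proves (5), and Subsection III-C proves (4). ∎

### B. Achievability

The code uses only the signs of the received samples. A small set of pilots lets the receiver predict much of the randomness in the other signs and subtract it.

**Codebook Construction:** Let $\mathbf H_\circ$ be the $n\times n$ matrix of cyclic convolution with $\mathbf h$. By C1, $\|\mathbf H_\circ^{-1}\|\le1/H_{\min}$. Let $\mathbb I$ be the interval of length $1/\ell$ centered at $1/2$. For $\mathbf u\in\mathbb I^n$ define
$$\mathbf c(\mathbf u)=\sigma\mathbf H_\circ^{-1}\big(\Phi^{-1}(u_t)\big)_{t=1}^n .$$
Cyclic and ordinary convolution agree on $\mathbb T=\{K,\dots,n\}$. Since $0\in\Theta$, on input $\mathbf c(\mathbf u)$ the receiver can compute
$$B_t=\mathbf 1\{U_t\le u_t\},\qquad U_t=\Phi(-Z_t),\qquad t\in\mathbb T .$$
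Each $U_t$ is uniform on $[0,1]$.

Split $\mathbb T$ into pilot positions $\mathbb P$ and data positions $\mathbb S$, and fix $u_t$ for all $t\notin\mathbb S$. For $t\in\mathbb S$ and $a\in\mathbb I$ put
$$g_t(a)=\Pr\big(U_t\le a\mid (B_s)_{s\in\mathbb P}\big),\qquad V_t(a)=\mathbb E\big[(\mathbf 1\{U_t\le a\}-g_t(a))^2\big].$$
The receiver can compute $g_t(a)$, and $\mathbb E[g_t(a)]=a$. Moreover $V_t(a)$ is the least mean square error over all $[0,1]$-valued predictors based on the pilot bits. Therefore $|V_t(a)-V_t(a')|\le|a-a'|$.

From now on we identify $\mathbf u$ with its data part in $\mathbb I^{\mathbb S}$, and $\mathbb E_{\mathbf u}$ denotes the average over uniform $\mathbf u$.

**Lemma 1 (Pilots).** *The split and the fixed values can be chosen so that $|\mathbb S|\ge n-2n/\ell$, the word $\mathbf c(\mathbf u)$ meets the peak constraint for all but a fraction $o(1)$ of the $\mathbf u$, and*
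$$\sum_{t\in\mathbb S}\mathbb E_{\mathbf u}V_t(u_t)\le Cnw\ell^2 .$$

*Proof.* See Appendix A. ∎

Let $b=2^{\lceil\sqrt\ell\rceil}$ and $\delta_j=b^{-j}/\ell$. Let $m$ be the largest integer with $\delta_m\ge b^4\sqrt{w/n}$. By (3),
$$m\le\sqrt\ell,\qquad n\delta_j^2\ge b^{10}w,\qquad n\delta_j\ge b^5/2\qquad(0\le j<m).\tag{7}$$
For $0\le j\le m$, partition $\mathbb I^{\mathbb S}$ into *level-$j$ cubes* of side $\delta_j$. Let $\mathbf o^j$ be the center of the level-$j$ cube containing $\mathbf u$, and let $\mathbf v^j=\mathbf u-\mathbf o^j$. Two quantities will control the variance of the test at level $j<m$.

The first is
$$A_j(\mathbf u)=\mathbb E\Big[\Big(\sum_{t\in\mathbb S}v^j_t\big(\mathbf 1\{U_t\le o^j_t\}-g_t(o^j_t)\big)\Big)^2\Big].$$
Given $\mathbf o^j$, the $v_t^j$ are independent and centered, so the cross terms vanish under $\mathbb E_{\mathbf u}$. Lemma 1 and the Lipschitz property of $V_t$ give
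$$\mathbb E_{\mathbf u}A_j\le\delta_j^2\sum_{t\in\mathbb S}\mathbb E_{\mathbf u}V_t(o_t^j)\le\delta_j^2\,(Cnw\ell^2+n\delta_j).\tag{8}$$

For the second, let $I_t$ be the $t$-th side of the level-$j$ cube of $\mathbf u$. Let $\chi_{st}$ be the supremum of $|\mathrm{Cov}[f(U_s),f'(U_t)]|$ over functions with $|f|\le\mathbf 1_{I_s}$ and $|f'|\le\mathbf 1_{I_t}$. Put
$$A'_j(\mathbf u)=\delta_j^2\sum_{s,t\in\mathbb S}\chi_{st}.$$
There are three kinds of terms.

- If $s=t$, then $\chi_{tt}\le\delta_j$.
- If $|\rho_{st}|\le1/2$, the density of $(U_s,U_t)$ on $[1/4,3/4]^2$ is $1+O(|\rho_{st}|)$. Hence $\chi_{st}\le C|\rho_{st}|\delta_j^2$.
- Otherwise we use $\chi_{st}\le\Pr(U_s\in I_s,U_t\in I_t)+\delta_j^2$. For uniform $\mathbf u$, the intervals $I_s,I_t$ are independent, and each covers a given point with probability at most $\ell\delta_j$. Hence $\mathbb E_{\mathbf u}\chi_{st}\le2\ell^2\delta_j^2\le4|\rho_{st}|\ell^2\delta_j^2$.

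By C3, $\sum_{s,t}|\rho_{st}|\le N(\operatorname{tr}\mathbf R^2)^{1/2}\le N\sqrt{N\lambda_1}\le Cn^{2-\gamma/2}$. Combining this with (7) and (8) gives
$$\frac{\mathbb E_{\mathbf u}(A_j+A_j')}{(n\delta_{j+1}^2)^2}\le Cb^4\Big(\frac{w\ell^2}{n\delta_j^2}+\frac1{n\delta_j}+\frac{\ell^2}{n^{\gamma/2}}\Big)\le\frac Cb .$$
Call $\mathbf u$ *good* if $\mathbf c(\mathbf u)$ meets the peak constraint and
$$\sum_{j<m}\frac{A_j(\mathbf u)+A_j'(\mathbf u)}{(n\delta_{j+1}^2)^2}\le b^{-1/2}.\tag{9}$$
By Lemma 1 and Markov's inequality, the good points fill at least half of $\mathbb I^{\mathbb S}$.

The number of $\mathbf k\in\mathbb Z^{\mathbb S}$ with $\|\mathbf k\|\le2\sqrt n$ is at most $\sum_{\mathbf k}e^{4n-\|\mathbf k\|^2}\le C^n$. We can therefore color the level-$j$ centers greedily with $C^n$ colors, so that distinct centers of one color are more than $2\sqrt n\,\delta_j$ apart. The *label* of $\mathbf u$ lists the colors of $\mathbf o^1,\dots,\mathbf o^m$ and the integers
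$$\big\lfloor 2\|\mathbf v^j\|^2/(n\delta_{j+1}^2)\big\rfloor,\qquad 0\le j<m .$$
There are at most $(C^nb^2)^m$ labels. Choose the label whose good points have the largest volume. The codebook takes one good point with this label from each level-$m$ cube that contains one.

**Rate Analysis:** There are $b^{m|\mathbb S|}$ level-$m$ cubes, and $b^m>\ell^{-1}b^{-5}\sqrt{n/w}$. Comparing volumes,
$$\log M\ge|\mathbb S|\log b^m-m\log(C^nb^2)-1\ge\frac n2\log\frac nw-O(n\sqrt\ell).$$

**Encoding:** The message with point $\mathbf u$ is sent as $\mathbf c(\mathbf u)$.

**Decoding:** To test for $\mathbf u$, the receiver computes
$$T_j=\sum_{t\in\mathbb S}v_t^j\big(B_t-g_t(o_t^j)\big),\qquad 0\le j<m .$$
It accepts if $T_j\ge\|\mathbf v^j\|^2-n\delta_{j+1}^2/8$ for every $j$.

Suppose the point $\mathbf u'$ that was sent lies in the level-$j$ cube of $\mathbf u$. Then $\mathbb E[T_j]=\langle\mathbf v^j,\mathbf u'-\mathbf o^j\rangle$. Also, $T_j$ is the sum appearing in $A_j$ plus
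$$\sum_{t\in\mathbb S}v_t^j\big(\mathbf 1\{U_t\le u_t'\}-\mathbf 1\{U_t\le o_t^j\}\big),$$
and this second sum has variance at most $A_j'(\mathbf u)$. Chebyshev's inequality gives, for every such $\mathbf u'$,
$$\Pr\big(|T_j-\mathbb E[T_j]|\ge n\delta_{j+1}^2/8\big)\le128\,\frac{A_j(\mathbf u)+A_j'(\mathbf u)}{(n\delta_{j+1}^2)^2}.\tag{10}$$

**Type I:** If $\mathbf u'=\mathbf u$, then $\mathbb E[T_j]=\|\mathbf v^j\|^2$ for all $j$. By (9) and (10), the probability of rejection is at most $128\,b^{-1/2}$.

**Type II:** Let $\mathbf u'\neq\mathbf u$ be another point of the codebook, and let $j<m$ be the last level at which the two share a cube. Their level-$(j+1)$ centers are distinct and have the same color. Each point is within $\sqrt n\,\delta_{j+1}/2$ of its center, so $\|\mathbf u-\mathbf u'\|\ge\sqrt n\,\delta_{j+1}$. Their labels agree, and therefore
$$\mathbb E[T_j]=\|\mathbf v^j\|^2+\frac{\|\mathbf u'-\mathbf o^j\|^2-\|\mathbf v^j\|^2}2-\frac{\|\mathbf u-\mathbf u'\|^2}2\le\|\mathbf v^j\|^2-\frac{n\delta_{j+1}^2}4 .$$
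By (9) and (10), the probability of acceptance is at most $128\,b^{-1/2}$. Both errors tend to zero, which proves (5).

### C. Upper Bound (Converse Proof)

Rescale so that $\sigma=1$, and let $\mathsf d(y)$ be the distance from $y$ to $\Theta$. For $\mathbf x\in\mathbb R^N$ let $P_{\mathbf x}$ be the law of $(\mathsf Q(x_t+Z_t))_t$. We represent each codeword by its noiseless output $\mathbf x$. Distinct codewords satisfy $\|P_{\mathbf x}-P_{\mathbf x'}\|\ge1-e_1-e_2$.

If $\mathsf d(x_t)>\ell$, move $x_t$ toward its nearest threshold until $\mathsf d(x_t)=\ell$. These moves affect the output only when $\|\mathbf Z\|_\infty\ge\ell$, an event of probability $o(1)$. We may thus assume that
$$\mathsf d(x_t)\le\ell\ \text{ for all }t,\qquad \|P_{\mathbf x}-P_{\mathbf x'}\|\ge(1-e_1-e_2)/2\tag{11}$$
for all distinct codewords $\mathbf x,\mathbf x'$.

The difficulty is that the sensitivity of $P_{\mathbf x}$ varies greatly with $\mathbf x$. For example, if $Z_1=Z_2$, the Fisher information about $x_1$ diverges as $x_1\to x_2$. We will assign each codeword its own resolution, and then show that few codewords need a fine one. We use three lemmas.

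**Lemma 2 (Sensitivity).** *Let $\mathbf A\succ0$ and $\boldsymbol\zeta\sim\mathcal N(\mathbf x,\mathbf A)$. Let $p_{\mathbf x}$ be the law of $(\mathsf Q(\zeta_t))_t$, and let $\mathbf D=\operatorname{diag}(\mathsf d(\zeta_t))$. The derivative in $\mathbf x$ in any direction $\mathbf v$ satisfies*
$$\Big(\sum_{\mathbf y}|\partial_{\mathbf v}p_{\mathbf x}(\mathbf y)|\Big)^2\le\sum_{\mathbf y}\frac{(\partial_{\mathbf v}p_{\mathbf x}(\mathbf y))^2}{p_{\mathbf x}(\mathbf y)}\le4\,\mathbb E\big[\mathbf v^T(\mathbf A+\mathbf D^2)^{-1}\mathbf v\big].$$

*Proof.* See Appendix B. ∎

**Lemma 3 (Flat Noise Component).** *There is a matrix $\boldsymbol\Gamma$ with $0\preceq\boldsymbol\Gamma\preceq\mathbf R$ and the following property. For $\mathbf d\in(0,\infty)^N$,*
$$\big[(\boldsymbol\Gamma+\operatorname{diag}(d_s^2))^{-1}\big]_{tt}=\frac1{d_t^2+\psi_t(\mathbf d)^2},$$
*where $\psi_t(\mathbf d)>0$ does not depend on $d_t$, is nondecreasing in the other entries, and satisfies*
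$$\sum_{t=1}^N\frac1{\psi_t(\mathbf d)}\le\frac{C\ell}w\Big(N+\sum_{s=1}^N\frac1{d_s}\Big).\tag{12}$$

*Proof.* See Appendix C. ∎

A nonempty family $\mathcal H$ of subsets of a finite set is *$q$-spread* if every set $S$ is contained in at most $q^{|S|}|\mathcal H|$ members. The next result is due to Frankston, Kahn, Narayanan and Park [13, Thms. 1.1 and 1.6], building on Alweiss, Lovett, Wu and Zhang [12].

**Lemma 4 (Spread Lemma).** *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal H$ be $q$-spread, with members of size at most $N$, where $N\ge2$. Keep each element of the ground set independently with probability $p=C_0q\log N\le1$. Then the kept set contains a member of $\mathcal H$ with probability at least $1/2$.*

For a *resolution vector* $\mathbf r\in[N^{-2},1]^N$, let $P^{\mathbf r}_{\mathbf x}$ be the law of $(\mathsf Q(x_t+Z_t+r_tG_t))_t$, where $\mathbf G$ is an independent standard Gaussian vector. Define
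$$d_t(a)=\sqrt{\mathsf d(a+Z_t)^2+r_t^2},\qquad \mathbf J(\mathbf x,\mathbf r)=\mathbb E\Big[\big(\boldsymbol\Gamma+\operatorname{diag}(d_t(x_t)^2)\big)^{-1}\Big].$$
The matrix $\mathbf J$ decreases as $\mathbf r$ increases. Since $Z_t$ has a bounded density and $|\Theta|\le L$,
$$\mathbb E[d_t(a)^{-2}]\le C/r_t,\qquad \mathbb E[d_t(a)^{-1}]\le C\ell .\tag{13}$$
Since $d_t$ is 1-Lipschitz and at least $r_t$,
$$d_t(a)\le(1+|a-a'|/r_t)\,d_t(a').\tag{14}$$

Apply Lemma 2 with $\mathbf A=\mathbf R+\operatorname{diag}(r_t^2)$ along the segment from $\mathbf x$ to $\mathbf x+\mathbf v$. By (14), at every point of this segment,
$$\mathbf A+\mathbf D^2\succeq\big(1+\max_t|v_t|/r_t+\|\mathbf G\|_\infty\big)^{-2}\big(\boldsymbol\Gamma+\operatorname{diag}(d_t(x_t)^2)\big).$$
The vector $\mathbf G$ is independent of $\mathbf Z$, and $\mathbb E\|\mathbf G\|_\infty^2\le C\ell$. Integrating along the segment gives
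$$\|P^{\mathbf r}_{\mathbf x}-P^{\mathbf r}_{\mathbf x+\mathbf v}\|\le C\big(\sqrt\ell+\max_t|v_t|/r_t\big)\sqrt{\mathbf v^T\mathbf J(\mathbf x,\mathbf r)\mathbf v}.\tag{15}$$
For the rest of the proof, set
$$\tau=\frac1{N\ell^6},\qquad q=\frac1{\ell^7}\sqrt{\frac wN}.$$
By (3), $N^{-2}<q<1/2$.

**Step 1 (Choice of Resolution):** Fix a codeword $\mathbf x$, and start with $r_t=N^{-2}$ for all $t$. The added noise changes each output symbol with probability at most $CN^{-2}$, so $\|P_{\mathbf x}-P_{\mathbf x}^{\mathbf r}\|\le C/N$. Call a coordinate $t$

- *coarse* if $r_t\ge q$;
- *tight* if $r_t<q$ and $r_t^2J_{tt}(\mathbf x,\mathbf r)>\tau$;
- *open* otherwise.

As long as at least $N/\ell$ coordinates are open, double $r_t$ on all open coordinates and reclassify. Each coordinate is doubled at most $2\ell$ times, so there are at most $2\ell^2$ rounds.

One round replaces $P_{\mathbf x}^{\mathbf r}$ by the mixture $\mathbb E_{\mathbf v}P^{\mathbf r}_{\mathbf x+\mathbf v}$. Here $\mathbf v$ has independent $\mathcal N(0,3r_t^2)$ entries on the open coordinates and is zero elsewhere, so $\mathbb E_{\mathbf v}[\mathbf v^T\mathbf J\mathbf v]\le3N\tau$. By (15) and the Cauchy–Schwarz inequality, the law moves by at most $C\sqrt{\ell N\tau}=C\ell^{-5/2}$. The final vector $\mathbf r$ therefore satisfies
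$$\|P_{\mathbf x}-P_{\mathbf x}^{\mathbf r}\|\le C\ell^{-1/2},\qquad r_t^2J_{tt}(\mathbf x,\mathbf r)\le4\tau\ \text{ for all }t.\tag{16}$$
The second inequality holds at the start by (13), and every round preserves it.

The *profile* of $\mathbf x$ is the final $\mathbf r$ together with the final classification. There are at most $(C\ell)^N$ profiles. We fix one and consider only its codewords.

**Step 2 (Codewords in One Cell):** Round each $x_t$ down to $\hat x_t\in r_t\mathbb Z$. We claim that at most $2^N$ codewords have the same rounding $\hat{\mathbf x}$. Let
$$\mathbb V(\mathbf x)=\{\mathbf v:\ |v_t|\le r_t\text{ for all }t,\ \ \mathbf v^T\mathbf J(\mathbf x,\mathbf r)\mathbf v\le4N\tau\}.$$
By (16), the quadratic form has mean at most $4N\tau/3$ on the box $\prod_t[-r_t,r_t]$. So $\mathbb V(\mathbf x)$ fills at least $2/3$ of that box.

By (15) and (16), $\|P_{\mathbf x}-P^{\mathbf r}_{\mathbf x+\mathbf v}\|\le C\ell^{-1/2}$ for $\mathbf v\in\mathbb V(\mathbf x)$. In view of (11), the sets $\mathbf x+\mathbb V(\mathbf x)$ are disjoint. Those with a common rounding lie in one box with sides $3r_t$. There are at most $(3/2)^{N+1}\le2^N$ of them.

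**Step 3 (Number of Cells):** Let $\mathcal F$ be the set of roundings. Each $\hat{\mathbf x}\in\mathcal F$ has $\hat x_t$ in the grid
$$\mathbb G_t=\{a\in r_t\mathbb Z:\mathsf d(a)\le\ell+1\},\qquad|\mathbb G_t|\le C\ell/r_t\le N^3 .$$
By (14), it also satisfies
$$r_t^2J_{tt}(\hat{\mathbf x},\mathbf r)\ge\tau/4\qquad\text{for every tight }t.\tag{17}$$

**Lemma 5.** $|\mathcal F|\le(C\ell/q)^N$.

*Proof.* A partial assignment $S$ prescribes grid values on some coordinates and leaves the other $f(S)$ coordinates free. Let $\mathcal F_S$ be the set of members of $\mathcal F$ that agree with $S$. Let $r^{(1)}<\dots<r^{(k_0)}$ be the values of $r_t$ on the tight coordinates, so that $k_0\le2\ell$. Define
$$\Lambda_k=\max_S|\mathcal F_S|\,q^{f(S)},$$
where $S$ ranges over the assignments whose free coordinates are all tight and have $r_t\ge r^{(k)}$. For $k=k_0+1$ no coordinate is free, and $\Lambda_{k_0+1}=1$.

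Fix $k\le k_0$ and a maximizer $S$. Write $r=r^{(k)}$, and let $\mathbb A$ be the set of free coordinates of $S$ with $r_t=r$. We show that
$$|\mathbb A|<N/\ell^2.\tag{18}$$

Suppose not. View each member of $\mathcal F_S$ as the set of pairs $(t,\hat x_t)$ with $t$ free. As in the sunflower argument of [12], maximality makes this family $q$-spread, because prescribing $i$ more coordinates keeps at most a fraction $q^i$ of it.

For each free $t$, form a list $\Omega_t$ by keeping each point of $\mathbb G_t$ independently with probability $p=C_0q\ell$. For every other $t$, let $\Omega_t$ consist of the value prescribed by $S$. Define
$$\frac1{\hat d_s}=1+\sum_{a\in\Omega_s}\frac1{d_s(a)},\qquad\hat\psi_t=\psi_t(\hat{\mathbf d}),\qquad W=\mathbb E_{\mathbf Z}\sum_{t\in\mathbb A}\sum_{a\in\Omega_t}\frac1{d_t(a)^2+\hat\psi_t^2}.$$

By Lemma 4, with probability at least $1/2$ some $\hat{\mathbf x}\in\mathcal F_S$ has $\hat x_s\in\Omega_s$ for all $s$. In that case $\hat d_s\le d_s(\hat x_s)$ for all $s$, and the monotonicity in Lemma 3 gives $W\ge\sum_{t\in\mathbb A}J_{tt}(\hat{\mathbf x},\mathbf r)$. By (17),
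$$\mathbb E[W]\ge\frac{|\mathbb A|\tau}{8r^2}.\tag{19}$$

On the other hand, $\Omega_t$ is independent of $(\mathbf Z,\hat\psi_t)$. Hence
$$\mathbb E[W]=p\,\mathbb E\sum_{t\in\mathbb A}\sum_{a\in\mathbb G_t}\frac1{d_t(a)^2+\hat\psi_t^2}\overset{(a)}\le\frac{Cp}r\,\mathbb E\sum_{t=1}^N\frac1{\hat\psi_t}\overset{(b)}\le\frac{Cp}{r}\cdot\frac{\ell}{w}\cdot\frac{Np\ell^2}r\le\frac C{\ell^9r^2},$$
for the following reasons.

- In (a), we use $\sum_{a\in r\mathbb Z}((a-z)^2+y^2)^{-1}\le y^{-2}+\pi/(ry)$ once for each threshold, with $y^2=r^2+\hat\psi_t^2$.
- In (b), we use (12) and $\mathbb E[1/\hat d_s]\le1+C\ell\,\mathbb E|\Omega_s|\le Cp\ell^2/r$. This follows from (13), since free coordinates have $r_s\ge r$, and $r<q\le p$.

Comparison with (19) yields $|\mathbb A|\le CN/\ell^3$, a contradiction. This proves (18).

Now prescribe the coordinates in $\mathbb A$ at their most frequent joint value in $\mathcal F_S$. This gives $\Lambda_k\le N^{3N/\ell^2}\Lambda_{k+1}=2^{3N/\ell}\Lambda_{k+1}$, and so $\Lambda_1\le2^{6N}$.

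Finally, sum over the values of the coordinates that are not tight. There are fewer than $N/\ell$ open coordinates, which give at most $2^{3N}$ choices. Each coarse coordinate has at most $C\ell/q$ values. Each such choice has at most $\Lambda_1q^{-f}$ extensions in $\mathcal F$, where $f$ is the number of tight coordinates. The lemma follows. ∎

Multiplying the counts of the three steps gives $M\le(C\ell^2/q)^N$, that is,
$$\log M\le\frac N2\log\frac Nw+O(N\log\ell).$$
Since $N-n<n^\kappa$ and $\log(N/w)=O(\log n)$, this is (4). The proof of Theorem 1 is complete.

## IV. Interpretation of the Capacity Formula

Informally, $w$ is the accuracy to which the receiver can track the noise. About $Nw$ samples fall within $w$ of a threshold, and (2) equates this number with the effective number of noise modes to be learned. The equation is a scalar, regularized relative of the fixed point that defines $\ell_1$ Lewis weights [14].

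Under C1–C3, formula (6) does not involve $\sigma$, $P_{\max}$, the ISI, or the number of thresholds. By (3), the capacity is $1/2$ whenever $\lambda_1$ stays bounded. In particular, white noise of variance $n^{-\mu}$ is no better than white noise of variance one. By (3) and (4), no stationary noise gives a capacity above $1$.

### A. Explicit Spectra

In the following examples we assume C1 and C2.

**Example 1 (Narrowband Interference over a Floor):** Let $0<\nu<1$ and $\mu\ge0$. Let $\boldsymbol\Sigma$ be circulant, with eigenvalue $n^\nu$ at the $2\lfloor n^{1-\nu}\rfloor+1$ discrete frequencies nearest zero and $n^{-\mu}$ at the others. Then $\sigma\asymp1$, C3 holds, and (2) reads $w\asymp n^{-\nu}+\min\{1,n^{-\mu}/w\}$. Hence $w\asymp\max\{n^{-\nu},n^{-\mu/2}\}$, and
$$\mathbb C_{\rm I}(\mathcal G_{\mathsf Q})=\frac12+\min\Big\{\frac\nu2,\frac\mu4\Big\}.$$
Every value in $[1/2,1)$ occurs.

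**Example 2 (Gauss–Markov Noise):** Let $\rho_{st}=(1-n^{-\nu})^{|s-t|}$ with $0<\nu<1$. Row sums give $\lambda_1\le2n^\nu$. Apart from its four corner entries, $\mathbf R^{-1}$ equals a circulant matrix with eigenvalues $\asymp n^{-\nu}+n^\nu\omega_i^2$, where $\omega_i=2\pi i/N\in(-\pi,\pi]$. This perturbation has rank at most two, so it changes $Nw=\operatorname{tr}(\mathbf I+w\mathbf R^{-1})^{-1}$ by at most $2$. Summing over frequencies gives $w\asymp\min\{1,(wn^\nu)^{-1/2}\}$. Hence $w\asymp n^{-\nu/3}$, and
$$\mathbb C_{\rm I}(\mathcal G_{\mathsf Q})=\frac12+\frac\nu6 .$$

**Example 3 (A Fixed Fractal Spectrum):** The noise law need not depend on $n$. Let its spectral measure be a symmetric self-similar Cantor measure of dimension $\Delta\in(0,1)$, with equal weights. Of the $N$ arcs used in Appendix C, $O(N^\Delta)$ carry mass, and each carries $O(N^{-\Delta})$. Inequality (20) there gives $\lambda_1=O(N^{1-\Delta})$, so C3 holds and $w\ge N^{\Delta-1}/C$. Inequality (21) gives $w\le C\ell N^{\Delta-1}$. Therefore
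$$\mathbb C_{\rm I}(\mathcal G_{\mathsf Q})=1-\frac\Delta2 .$$

### B. Polynomially Conditioned Covariance Matrices

We now specialize to the stationary, bounded-power members of the covariance class of [8].

**Corollary 1.** *Assume C1 and C2. Suppose the spectrum of $\boldsymbol\Sigma$ lies in $[n^{-\mu}/C,\,Cn^{\mu/2}]$, where $0\le\mu<1/2$. Then*
$$\frac12\le\mathbb C_{\rm I}(\mathcal G_{\mathsf Q})\le\frac12+\frac\mu4,$$
*and every value in this interval is attained.*

*Proof.* Since $\lambda_N\le1$, we have $\lambda_1\le\lambda_1/\lambda_N=O(n^{3\mu/2})$, so C3 holds. Equation (2) gives $w\ge\lambda_N/(\lambda_N+w)$, and hence $w^2\ge\lambda_N(1-w)\ge\lambda_N/3$. Multiplying by $w\ge1/(2\lambda_1)$ yields
$$w^3\ge\frac{\lambda_N}{6\lambda_1}.$$
Thus $w\ge n^{-\mu/2}/C$, and (6) gives the bounds. White noise attains $1/2$, and Example 1 with $0<\nu\le\mu/2$ attains the other values. ∎

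### C. Fully Correlated Noise

Condition C3 cannot simply be removed. If all noise samples coincide, then $w\asymp1/n$, and (6) would predict capacity $1$.

**Proposition 1.** *If $\Theta=\{0\}$ and $Z_1=\dots=Z_N$, then $\mathbb C_{\rm I}(\mathcal G_{\mathsf Q})=0$.*

*Proof.* The output is $(\mathbf 1\{U\le u_t\})_{t=1}^N$, where $U$ is a single uniform variable and $\mathbf u\in[0,1]^N$ is determined by the codeword. Fix $k$ and cut $[0,1]$ into $k$ equal intervals. For each codeword, choose an interval containing at most $N/k$ of its entries. Record this interval, and whether each entry lies below, inside, or above it. Record also the entries inside it, to precision $N^{-2}$. There are at most $k\,3^NN^{2N/k}$ records.

When driven by the same $U$, two codewords with the same record give the same output with probability at least $1/k-1/N$. This is impossible for large $n$ if $e_1+e_2\le1/(2k)$. Hence the capacity is at most $2/k$ for every $k$. ∎

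So the one-bit capacity can be brought arbitrarily close to $1$ by strong correlation, yet it vanishes under complete correlation.

## V. Conclusions

Under C1–C3, the identification capacity of a quantized Gaussian channel with stationary noise is determined by the fixed point (2). The same first-order codebook size holds for all fixed positive errors with $e_1+e_2<1$. One bit per sample achieves it, and noise color can nearly double it.

The theorem does not cover nonstationary noise, or quantizers whose number of thresholds grows with $n$. The codes are not explicit, and the remainder terms in (4) and (5) do not match. These questions remain open.

## Appendix A: Proof of Lemma 1

We first show that $\mathsf H((B_t)_{t\in\mathbb T})\le Cnw\ell$ for every $\mathbf u\in\mathbb I^n$. By (2), the number $k$ of eigenvalues $\lambda_i\ge w$ is at most $2Nw$, and the other eigenvalues sum to at most $2Nw^2$. Write $\mathbf Z=\mathbf Z'+\mathbf Z''$, where $\mathbf Z'$ is the projection onto the top $k$ eigenvectors. The two parts are independent, and $\sum_t\mathrm{Var}[Z_t'']\le2Nw^2$.

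Put $x_t=\Phi^{-1}(u_t)$ and $B_t'=\mathbf 1\{x_t+Z_t'\ge0\}$. The vector $\mathbf B'$ records membership in at most $N$ half-spaces of a $k$-dimensional space. It therefore takes at most $(N+1)^k$ values. Next,
$$p_t:=\Pr(B_t\ne B_t')\le\Pr(|x_t+Z_t'|\le|Z_t''|)\le C\sqrt{\mathrm{Var}[Z_t'']}.$$
The last step is trivial if $\mathrm{Var}[Z_t'']>1/2$. Otherwise it follows from independence and the bounded density of $Z_t'$. By the Cauchy–Schwarz inequality, $\sum_tp_t\le CNw$. A bit that equals one with probability $p_t$ has entropy at most $p_t\ell+2/N$. Using $Nw\ge1/2$, we obtain
$$\mathsf H(\mathbf B)\le k\log(N+1)+CNw\ell+2\le Cnw\ell .$$

Now draw $\mathbf u$ uniformly from $\mathbb I^n$, and independently draw a uniform ordering $\pi$ of $\mathbb T$. Let
$$\eta_i=\mathsf H\big(B_{\pi(i)}\mid B_{\pi(1)},\dots,B_{\pi(i-1)},\pi,\mathbf u\big).$$
Removing $B_{\pi(1)}$ from the conditioning and using the symmetry of $\pi$ shows that $\eta_{i+1}\le\eta_i$. The $\eta_i$ sum to at most $Cnw\ell$. With $n_0=\lceil n/\ell\rceil$, it follows that $\eta_{n_0+1}\le Cw\ell^2$.

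Take $\mathbb P=\{\pi(1),\dots,\pi(n_0)\}$ and $\mathbb S=\mathbb T\setminus\mathbb P$. Then $|\mathbb S|\ge n-2n/\ell$, and given $\mathbb P$, the index $\pi(n_0+1)$ is uniform on $\mathbb S$. The variance of a bit is at most its entropy. So the average of $\sum_{t\in\mathbb S}V_t(u_t)$ over $\pi$ and $\mathbf u$ is at most $n\eta_{n_0+1}\le Cnw\ell^2$.

Each entry of $\mathbf c(\mathbf u)$ is a linear combination of the independent centered variables $\Phi^{-1}(u_t)$, which are bounded by $C/\ell$. The coefficient vector has norm at most $\sigma_0/H_{\min}$. By Hoeffding's inequality, the peak constraint fails with probability at most $2ne^{-\ell^2/C}=o(1)$.

By Markov's inequality, some choice of $\mathbb P$ and $(u_t)_{t\notin\mathbb S}$ keeps both conditional averages within three times these bounds. ∎

## Appendix B: Proof of Lemma 2

The first inequality is the Cauchy–Schwarz inequality. For the second, define the vector fields
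$$\boldsymbol\eta(\boldsymbol\zeta)=(\mathbf A+\mathbf D^2)^{-1}\mathbf v,\qquad\boldsymbol\xi=\mathbf A\boldsymbol\eta=\mathbf v-\mathbf D^2\boldsymbol\eta .$$
They satisfy
$$\boldsymbol\eta^T\mathbf A\boldsymbol\eta+\|\mathbf D\boldsymbol\eta\|^2=\mathbf v^T(\mathbf A+\mathbf D^2)^{-1}\mathbf v\le\mathbf v^T\mathbf A^{-1}\mathbf v .$$
Almost everywhere, the Jacobian of $\boldsymbol\xi$ is
$$\nabla\boldsymbol\xi=-2\mathbf A(\mathbf A+\mathbf D^2)^{-1}\mathbf D\operatorname{diag}\big(\mathsf d'(\zeta_t)\eta_t\big),\qquad|\mathsf d'|=1.$$
In particular, $\boldsymbol\xi$ is bounded and Lipschitz.

Let $\phi$ be the density of $\boldsymbol\zeta$. The event that the output equals $\mathbf y$ is a box $\mathbb B_{\mathbf y}$. On its faces $\{\zeta_t\in\Theta\}$ we have $\xi_t=v_t$. The divergence theorem therefore gives
$$\partial_{\mathbf v}p_{\mathbf x}(\mathbf y)=-\int_{\mathbb B_{\mathbf y}}\operatorname{div}(\phi\mathbf v)=-\int_{\mathbb B_{\mathbf y}}\operatorname{div}(\phi\boldsymbol\xi)=\mathbb E[\mathbf 1_{\mathbb B_{\mathbf y}}X],$$
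where $X=\boldsymbol\xi^T\mathbf A^{-1}(\boldsymbol\zeta-\mathbf x)-\operatorname{div}\boldsymbol\xi$. By the Cauchy–Schwarz inequality on each box, the middle term of the lemma is at most $\mathbb E[X^2]$.

For bounded Lipschitz fields, Gaussian integration by parts gives the standard identity [15, Sec. 1.3]
$$\mathbb E[X^2]=\mathbb E\big[\boldsymbol\xi^T\mathbf A^{-1}\boldsymbol\xi+\operatorname{tr}\big((\nabla\boldsymbol\xi)^2\big)\big].$$
Put $\boldsymbol\Pi=\mathbf I-\mathbf D(\mathbf A+\mathbf D^2)^{-1}\mathbf D$. Then $0\preceq\boldsymbol\Pi\preceq\mathbf I$ and $\mathbf A(\mathbf A+\mathbf D^2)^{-1}\mathbf D=\mathbf D\boldsymbol\Pi$. With $\mathbf E=\operatorname{diag}(\mathsf d(\zeta_t)\mathsf d'(\zeta_t)\eta_t)$,
$$\operatorname{tr}\big((\nabla\boldsymbol\xi)^2\big)=4\operatorname{tr}(\boldsymbol\Pi\mathbf E\boldsymbol\Pi\mathbf E)\le4\operatorname{tr}\mathbf E^2=4\|\mathbf D\boldsymbol\eta\|^2 .$$
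Since $\boldsymbol\xi^T\mathbf A^{-1}\boldsymbol\xi=\boldsymbol\eta^T\mathbf A\boldsymbol\eta$, the lemma follows. ∎

## Appendix C: Proof of Lemma 3

By the Carathéodory–Toeplitz theorem [16], $\mathbf R=\int\mathbf e_\omega\mathbf e_\omega^*\,dF(\omega)$ for a probability measure $F$ on the circle, where $\mathbf e_\omega=(e^{\mathrm it\omega})_{t=1}^N$. Cut the circle into $N$ equal arcs $I_1,\dots,I_N$.

We use Gallagher's form of the large sieve [17]. For $f(\omega)=\sum_{t=1}^Nz_te^{\mathrm it\omega}$,
$$\sum_{i=1}^N\sup_{I_i}|f|^2\le\frac N{2\pi}\int|f|^2+2\int|ff'|\le14N\|\mathbf z\|^2 .\tag{20}$$
Call an arc *heavy* if its mass exceeds $w/N$. Scale $F$ down on each heavy arc to mass $w/N$, and call the resulting measure $\tilde F$. Set
$$\boldsymbol\Gamma=\operatorname{Re}\int\mathbf e_\omega\mathbf e_\omega^*\,d\tilde F(\omega).$$
Then $0\preceq\boldsymbol\Gamma\preceq\mathbf R$, and (20) gives $\|\boldsymbol\Gamma\|\le14w$. Every diagonal entry of $\boldsymbol\Gamma$ equals $\alpha^2=kw/N+F_0$, where $k$ is the number of heavy arcs and $F_0$ is the total mass of the others. We claim that
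$$\alpha^2=\sum_{i=1}^N\min\{F(I_i),w/N\}\ge\frac{w^2}{4\ell}.\tag{21}$$

On each heavy arc, expand $e^{\mathrm it\omega}$ about the midpoint to $\lceil\ell\rceil$ Taylor terms. The error is at most $\pi^{\lceil\ell\rceil}/\lceil\ell\rceil!\le N^{-2}$ for each $t$. Hence there is an orthogonal projection $\mathbf P$ on $\mathbb C^N$, of rank at most $2k\ell$, with $\operatorname{tr}((\mathbf I-\mathbf P)\mathbf R)\le NF_0+N^{-3}$. The matrix $\mathbf R(\mathbf R+w\mathbf I)^{-1}$ is dominated by both $\mathbf I$ and $\mathbf R/w$. By (2),
$$Nw=\operatorname{tr}\big(\mathbf R(\mathbf R+w\mathbf I)^{-1}\big)\le2k\ell+(NF_0+N^{-3})/w .$$
Thus $w^2\le2\ell\alpha^2+N^{-4}$, and (21) follows from (3).

Write $\Gamma_{st}=\langle\mathbf a_s,\mathbf a_t\rangle$ with $\mathbf a_t\in\mathbb R^N$. Then $\|\mathbf a_t\|=\alpha$ and $\|\sum_t\mathbf a_t\mathbf a_t^T\|=\|\boldsymbol\Gamma\|$. The Schur complement and Woodbury formulas give
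$$\psi_t(\mathbf d)^2=\mathbf a_t^T\Big(\mathbf I+\sum_{s\ne t}d_s^{-2}\mathbf a_s\mathbf a_s^T\Big)^{-1}\mathbf a_t .$$
This is positive, independent of $d_t$, and nondecreasing in the other $d_s$.

Let $\mathbf M=(\sum_sd_s^{-2}\mathbf a_s\mathbf a_s^T)^{1/2}$. Its trace is the nuclear norm of the matrix with rows $\mathbf a_s^T/d_s$, so $\operatorname{tr}\mathbf M\le\alpha\sum_s1/d_s$. Moreover,
$$\frac1{\psi_t}\le\big(\mathbf a_t^T(\mathbf I+\mathbf M^2)^{-1}\mathbf a_t\big)^{-1/2}\overset{(a)}\le\frac{\mathbf a_t^T(\mathbf I+\mathbf M^2)^{1/2}\mathbf a_t}{\alpha^3}\le\frac1\alpha+\frac{\mathbf a_t^T\mathbf M\mathbf a_t}{\alpha^3},$$
where (a) is Jensen's inequality for $y\mapsto y^{-1/2}$ in an eigenbasis of $\mathbf M$. Summing over $t$ gives
$$\sum_t\frac1{\psi_t}\le\frac N\alpha+\frac{14w}{\alpha^2}\sum_s\frac1{d_s}.$$
Together with (21), this proves (12). ∎
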